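# Sparse Semi-Oblivious Routing Without Randomness: Constantly Many Explicit Paths Are $n^\varepsilon$-Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-oblivious routing fixes a few candidate paths for every pair of vertices and chooses among them once the demand is known. Zuzic ⓡ Haeupler ⓡ Roeyskoe proved that a few randomly sampled paths are competitive. Their construction is Monte Carlo, and no efficient test of its success is known.

We give a deterministic polynomial-time construction at every sparsity, for connected undirected graphs with polynomially many unit-capacity edges. For $2\le r\le\log n$, it selects $r^{O(\log r)}$ paths per pair. On all $\{0,1\}$-demands, these are $n^{O(1/r)}\,\mathrm{polylog}\,n$-competitive against integral routings, in congestion and dilation at once. Thus a constant number of explicit paths gives ratio $O(n^\varepsilon)$, any unbounded number gives $n^{o(1)}$, and $(\log n)^{O(\log\log n)}$ paths give a polylogarithmic ratio. The same holds for fractional routing of arbitrary demands if each pair $(s,t)$ may have $\mathrm{cut}_G(s,t)$ further paths. The sparsity is quasi-polynomial in that of random sampling and does not match it.

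The paths come from a family of hash functions that does not depend on the topology. It spreads every set of packets over the unit interval, and its size does not depend on the number of possible packets. We apply it inside fat-trees, which we embed into the graph along short walks.

## 1 Introduction

We study the following preprocessing task.

> *An undirected network on $n$ vertices is given. Using no randomness and only polynomial time, install at most $\alpha$ paths between each pair of vertices. Any set of packets that arrives later must be routable on the installed paths almost as well as in the whole network.*

One path per pair is not enough. On the hypercube, every such choice has congestion $\tilde\Omega(\sqrt n)$ on some permutation [KKT91]. Oblivious routing escapes this bound by spreading each pair over many paths [VB81, Räc02, Räc08]. Semi-oblivious routing [HKL07] instead lets the choice among the installed paths depend on the demand. Traffic engineering systems use it with as few as four paths per pair [KYY+18].

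Zuzic ⓡ Haeupler ⓡ Roeyskoe [ZHR23] explained why so few paths can work. They proved that $\alpha$ independent samples from a good oblivious routing give ratio $n^{O(1/\alpha)}\,\mathrm{polylog}\,n$ on $\{0,1\}$-demands, and that the exponent $1/\alpha$ is tight up to a constant factor. They put this forward as a way to route deterministically.

Their paths are fixed once they have been sampled, but the sampling may fail. The analysis is a union bound over exponentially many demands, so it gives neither a test for success nor an evident derandomization. We know of no earlier deterministic polynomial-time method that achieves ratio $n^\varepsilon$, for arbitrarily small $\varepsilon$, with a constant number of paths. This is so even on the hypercube.

### 1.1 Our Results and Consequences

We show that few choices remain powerful when they are not random. In every graph with polynomially many unit-capacity edges, we deterministically compute $r^{O(\log r)}$ paths per pair that are $n^{O(1/r)}\,\mathrm{polylog}\,n$-competitive on $\{0,1\}$-demands. The number of paths is bounded in terms of $r$ alone.

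**Consequence: Constant Sparsity.** For every fixed $\varepsilon>0$, constantly many explicit paths per pair are $O(n^\varepsilon)$-competitive on these demands. On the hypercube they route every permutation with congestion $O(n^\varepsilon)$. With fixed sending rates, any constant number of paths has congestion $\tilde\Omega(\sqrt n)$ there [KKT91, ZHR23].

**Consequence: A Deterministic Trade-off.** With $\alpha$ paths the ratio is $n^{O(2^{-c\sqrt{\log\alpha}})}\,\mathrm{polylog}\,n$, for a constant $c>0$. This is $n^{o(1)}$ whenever $\alpha$ tends to infinity, and in particular at logarithmic sparsity.

**Consequence: Completion Time.** The same paths approximate the congestion and the dilation of the benchmark routing together. Their sum determines the optimal time to deliver all packets, up to a constant factor [LMR94].

**Technical Challenges.** It is natural to replace the random samples by the outputs of a seeded extractor, with one path per seed. This runs into three obstacles.

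1. An extractor on $\Theta(\log n)$-bit packet names needs $\Omega(\log n)$ seeds, which rules out constant sparsity.
2. A packet crosses many cuts of different sizes, and one seed has to work for all of them.
3. The oblivious routing must read its random bits in a controlled way, while keeping its paths short.

Section 5.1 explains how we handle each.

**Paper organization.** Section 2 states the results, Section 3 covers earlier work, and Section 4 gives notation and quoted theorems. Section 5 constructs the paths from an embedding lemma, which is proved in Section 6. Section 7 derives the results of Section 2. Section 8 discusses what remains open.

## 2 Technical Discussion

### 2.1 Overview of Concepts

We use the model of [ZHR23]. The graph $G=(V,E)$ is connected and undirected, with $n\ge4$ vertices and $m\le\mathrm{poly}(n)$ unit-capacity edges. Parallel edges are allowed and loops are not. Constants may depend on the exponent in the bound on $m$.

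**Definition 2.1 (Path System).** A *path system* $\mathcal P$ assigns a set $P(s,t)$ of simple $s$–$t$ paths to each ordered pair $s\ne t$. It is *$\alpha$-sparse* if always $|P(s,t)|\le\alpha$. It is *$(\alpha+\mathrm{cut}_G)$-sparse* if always $|P(s,t)|\le\alpha+\mathrm{cut}_G(s,t)$, where $\mathrm{cut}_G(s,t)$ is the size of a minimum $s$–$t$ cut.

**Demands and Routings.** A *demand* $d$ gives each ordered pair $s\ne t$ a nonnegative value. A *routing* $R$ of $d$ splits each $d(s,t)$ among simple $s$–$t$ paths, and it is *integral* if all amounts are integers. Its *congestion* $\mathrm{cong}(R,d)$ is the largest total amount on an edge. Its *dilation* $\mathrm{dil}(R,d)$ is the largest number of hops on a path that it uses.

**Definition 2.2 (Competitiveness).** A routing $R'$ of $d$ *$\beta$-approximates* a routing $R$ of $d$ if
$$\mathrm{cong}(R',d)\le\beta\,\mathrm{cong}(R,d)\quad\text{and}\quad \mathrm{dil}(R',d)\le\beta\,\mathrm{dil}(R,d).$$
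A path system $\mathcal P$ is *fractionally $\beta$-competitive* if every routing of every demand is $\beta$-approximated by a routing on $\mathcal P$. It is *integrally $\beta$-competitive* if every integral routing of every $\{0,1\}$-demand is $\beta$-approximated by an integral routing on $\mathcal P$.

In the fractional setting, the number of paths has to grow with the minimum cut [ZHR23].

### 2.2 Formal Overview of Results

**Theorem 2.3.** There is a deterministic polynomial-time algorithm with the following guarantee. Given $G$ as in Section 2.1 and an integer $2\le r\le\log n$, it outputs

1. an $\alpha$-sparse path system that is integrally $\beta$-competitive, and
2. an $(\alpha+\mathrm{cut}_G)$-sparse path system that is fractionally $\beta$-competitive,

where $\alpha=r^{O(\log r)}$ and $\beta=n^{O(1/r)}\,\mathrm{polylog}\,n$.

**Corollary 2.4 (Constant Sparsity).** For every fixed $0<\varepsilon\le1/2$, both parts of Theorem 2.3 hold with $\alpha=(1/\varepsilon)^{O(\log(1/\varepsilon))}$ and $\beta=O_\varepsilon(n^\varepsilon)$.

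**Corollary 2.5 (Arbitrary Sparsity).** There is a constant $c>0$ such that both parts hold for every prescribed integer $\alpha\ge1$, with
$$\beta=n^{O(2^{-c\sqrt{\log\alpha}})}\,\mathrm{polylog}\,n .$$
In particular, $\beta=\mathrm{polylog}\,n$ for some $\alpha=(\log n)^{O(\log\log n)}$.

## 3 Related Work

**Semi-Oblivious Routing.** The closest work is [ZHR23]. We reuse its device of routing half of the demand and repeating. Haeupler, Patel, Roeyskoe, Stein and Zuzic [HPRSZ24] build local forwarding rules on top of sampled paths and ask for an efficient deterministic construction. Our result concerns path selection and does not derandomize their scheduler.

**Hop-Constrained Routing.** Hop-constrained oblivious routing was introduced in [GHZ21] and improved by Filtser and Zuzic [FZ26]. We need more structure than these results supply, so we build our own routing and accept larger polylogarithmic factors. Its ingredients come from earlier work.

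- Demands that decay exponentially with distance come from [HRG22], and multiplicative length updates from flow algorithms such as [GK07].
- Refining a bottom-up sequence of partitions into a tree follows [LRW25]. Nested length-constrained hierarchies also appear in work of Haeupler, Long, Roeyskoe and Saranurak on fault-tolerant distance labels.
- Serving only the padded vertices of each tree follows [HHZ21, Fil21].
- Fat-trees are due to Leiserson [Lei85]. Räcke and Schmid [RS19] embed fixed networks into the clusters of a decomposition.

**Extractors and Condensers.** Wigderson and Zuckerman [WZ99] introduced repeated extraction and used it to build switching networks. Extractors whose prefixes work at all entropies appear in [MRS11]. Condensers with constant seed length are due to [BKSSW05, Raz05, Zuc07], and Lemma 5.7 is Zuckerman's construction stated for sets. Taking a seed from a later block of the input comes from [NT99], and running an extractor on an imperfect seed from [BCDT19, GLZ24]. Lemma 5.8 is a counting form of the curve merger of [DW11, DKSS13].

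## 4 Formal Notation

**Conventions.** Logarithms have base 2, and $[k]=\{1,\dots,k\}$. For a nonnegative function $\omega$, we write $|\omega|$ for the sum of its values. Intervals are half-open. A family of maps on $\{0,1\}^b$ is *explicit* if it can be tabulated deterministically in time polynomial in $2^b$ and the number of maps. In our application $b=O(\log n)$.

We quote three results.

**Theorem 4.1 (Strong Extractors [GUV09]).** There is a constant $c_0\ge1$ with the following property. If $0<\varepsilon\le1/2$ and $c_0\log(b/\varepsilon)\le\ell\le b/2$, then there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^b\times\{0,1\}^\sigma\to\{0,1\}^\ell$ with $\sigma\le c_0\log(b/\varepsilon)$. For $X$ uniform on any set of size at least $2^{2\ell}$, the statistical distance of $\mathrm{Ext}(X,y)$ from uniform is at most $\varepsilon$ on average over $y$.

**Theorem 4.2 (Incidences).** For every $\delta>0$ there are $C,\eta>0$ such that, for every prime $p$ and every $M\le p^{2-\delta}$, any $M$ points and $M$ lines in $\mathbb F_p^2$ have at most $CM^{3/2-\eta}$ incidences.

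Bounds of this kind originate in [BKT04]. The stated form follows from [SdZ17] for $M\le p^{5/4}$ and from [Vin11] for larger $M$.

**Theorem 4.3 (Rounding [Rag88]).** Suppose that independent random vectors in $[0,2]^E$ are given by lists of outcomes and probabilities. If every coordinate of their sum has expectation at most $C$, then outcomes whose sum is $O(C+\log m)$ in every coordinate can be found in deterministic polynomial time.

## 5 Constructing Explicit Fractional Semi-Oblivious Routings

Both parts of Theorem 2.3 follow from one statement, in which each pair is split into a prescribed number of packets.

**Theorem 5.1.** Let $2\le r\le\log n$. There is a number $D=r^{O(\log r)}$, determined by $n,m,r$, with the following property. Given $G$ and multiplicities $\kappa(s,t)\in[m]$, one can compute in deterministic polynomial time a path system $\mathcal P$ with $|P(s,t)|\le rD\kappa(s,t)$. For every routing $R$ of a demand $d$, some routing $R'$ of $d$ on $\mathcal P$ satisfies
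$$\mathrm{cong}(R',d)\le n^{O(1/r)}\,\mathrm{polylog}\,n\cdot\Big(\mathrm{cong}(R,d)+\max_{s,t}\frac{d(s,t)}{D\kappa(s,t)}\Big)$$
and
$$\mathrm{dil}(R',d)\le O(n^{1/r}\log^5n)\cdot\mathrm{dil}(R,d).$$

### 5.1 Technical Overview

**The Fat-Tree Subcase.** Consider a tree in which each node has some number of ports, and let the ports of a node divide $[0,1)$ into equal intervals. A packet picks a number $z\in[0,1)$ and follows its tree path. At each node it uses the port that contains $z$. A uniformly random $z$ balances every node.

**Idea: Spreaders.** The adversary chooses the set $S$ of packets that pass through a node. We want a few fixed functions $z_y$ that spread any such $S$ almost evenly at resolution $1/|S|$. The functions must not depend on $|S|$.

**Idea: Write the Extracted Bits Backwards.** Extract a constant fraction of the entropy, then a constant fraction of what remains, and so on. Write the blocks as the binary digits of $z$, *shortest block first*. Whatever the size of $S$, the first $\log|S|$ digits are then, up to a small remainder, a valid run of repeated extraction that starts at an intermediate block.

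**Idea: Take the Seed From the Packet.** The long seed needed by an extractor can be obtained from the packet name itself. We try several ways of doing so and merge the results along a curve. Only the choice of a point on the curve costs extra paths.

**Idea: Few Tests per Packet.** With constantly many functions we cannot take a union bound over all nodes on a path. We pool nodes into groups of size about $n^{1/r}$ so that each path meets only $O(r^2)$ groups.

### 5.2 Structure of the Proof

**Definition 5.2 (Fat Forest).** A *fat forest* is a rooted forest in which each node $\nu$ has $p(\nu)$ *ports*, a power of two. The ports are the intervals $[i/p(\nu),(i+1)/p(\nu))$ of $[0,1)$. Two ports of adjacent nodes are joined by a *wire* if they overlap. An *embedding* places each port at a vertex of $G$ and maps each wire to a walk between the locations of its ports.

**Lemma 5.3 (Embedding Lemma).** Given $G$ and $h\in[n]$, one can compute in deterministic polynomial time an embedded fat forest of depth $O(\log^2n)$ with $\mathrm{poly}(n)$ ports, such that:

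1. Each pair $(s,t)$ at hop distance at most $h$ is assigned a forest path $\pi(s,t)$. All ports of its first node lie at $s$, and all ports of its last node lie at $t$.
2. Each wire has $O(h\log^3n)$ hops. Together the wires use each edge of $G$ at most $O(\log^8n)$ times.
3. Suppose $d$ has a routing with congestion $C$ and dilation at most $h$. Then for each node $\nu$, the pairs with $\nu\in\pi(s,t)$ have total demand at most $C\,p(\nu)$.

**Definition 5.4 (Spreader).** Maps $z_1,\dots,z_D:\{0,1\}^b\to[0,1)$ form a *$(\Lambda,\varepsilon)$-spreader* if every nonempty $S\subseteq\{0,1\}^b$ has subsets $S_1,\dots,S_D$ such that:

- their average size is at least $(1-\varepsilon)|S|$, and
- for each $y$, every interval of length $1/|S|$ contains $z_y(x)$ for at most $\Lambda$ elements $x\in S_y$.

**Lemma 5.5 (Main Lemma).** For all integers $b,r\ge2$ there is an explicit $(\Lambda,1/r)$-spreader on $\{0,1\}^b$ with
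$$D=r^{O(\log r)}\qquad\text{and}\qquad\Lambda=2^{b/r}(br)^{O(1)}.$$

The essential point is that the bound on $D$ does not involve $b$.

### 5.3 Proving the Main Lemma

Fix the constant $\theta=1/(4c_0)\le1/4$. We first restate Theorem 4.1 as a counting bound.

**Lemma 5.6.** Let $4c_0\log b\le\sigma\le\ell\le b/2$. There is an explicit map $\mathrm{Ext}:\{0,1\}^b\times\{0,1\}^\sigma\to\{0,1\}^\ell$ with the following property. For every set $B$ of at most $2^{\ell-2\theta\sigma}$ outputs, fewer than $2^{2\ell}$ inputs are sent into $B$ by more than $2^{(1-\theta)\sigma}$ seeds.

*Proof.* Apply Theorem 4.1 with $\varepsilon=2^{-2\theta\sigma}$. We have $c_0\log(b/\varepsilon)\le\sigma$, and surplus seed bits are ignored. Suppose there were $2^{2\ell}$ such inputs. A uniform one among them would land in $B$ with probability greater than $2^{-\theta\sigma}\ge2\varepsilon$. This is impossible, since $B$ has density at most $\varepsilon$. ∎

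The next lemma turns a block with little entropy into many different seeds.

**Lemma 5.7.** There is a constant $c_1$ such that the following holds for integers $N\ge2$ and $\ell\ge N^{c_1}$. There are at most $N^{c_1}$ explicit maps $\varphi_j:\{0,1\}^\ell\to\{0,1\}^\sigma$, with $\ell/N^{c_1}\le\sigma\le\ell/4$, such that
$$|S|\ge2^{\ell/N}\quad\Longrightarrow\quad\Big|\bigcup_j\varphi_j(S)\Big|>2^{(1-\theta)\sigma}.$$

*Proof.* Define the *rate* of a set $S\subseteq\{0,1\}^\ell$ as $\rho=(\log|S|)/\ell$. We describe a step that raises the rate.

Choose a prime $2^{\ell/3}\le p\le2^{\ell/3+2}$ and inject $\{0,1\}^\ell$ into $\mathbb F_p^3$. Send $(u,v,w)$ to the two pairs $(u,w)$ and $(v,uv+w)$, each written with $2\lceil\log p\rceil=2\ell/3+O(1)$ bits. The first pair names a line and the second a point on that line. Distinct inputs give distinct incidences.

Let $M$ be the size of the union of the two images of $S$. By Theorem 4.2 with $\delta=\theta/2$, either $M>p^{2-\delta}$ or $|S|\le CM^{3/2-\eta}$. The union therefore has rate at least
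$$\min\{1-\delta/2,\ (1+2\eta/3)\rho\}-O(1/\ell).$$
This is at least $\min\{1-\delta,(1+\eta/2)\rho\}$ if $\rho\ge1/N$ and $\ell/N$ exceeds a suitable constant.

Apply the step again to the union, for $t=O(\log N)$ steps in total, with $t\ge5$. The rate reaches $1-\delta>1-\theta$. The $2^t$ compositions are the maps $\varphi_j$, and their output length is $(2/3)^t\ell+O(1)$. All the conditions on lengths hold when $c_1$ is large enough. ∎

The next lemma lets us merge several outputs when we do not know which one is good.

**Lemma 5.8.** Let $B\subseteq\mathbb F_q^k$, and let $g,N$ be positive integers. Call a polynomial curve $\gamma:\mathbb F_q\to\mathbb F_q^k$ of degree at most $g$ *heavy* if $\gamma(y)\in B$ for at least $q/N$ values of $y$. The union $A$ of the images of all heavy curves satisfies $|A|\le(3gN)^k|B|$.

*Proof.* Let $\mathcal V$ be the space of $k$-variate polynomials of degree less than $2qk$. Every polynomial is a linear combination of products
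$$\prod_iX_i^{e_i}(X_i^q-X_i)^{f_i}\qquad\text{with all }e_i<q.$$
The products with $\sum_i f_i\ge k$ vanish to order $k$ on all of $\mathbb F_q^k$, and the others lie in $\mathcal V$. By the Chinese remainder theorem, any choice of Taylor coefficients of order less than $k$ at the points of $A$ is attained by some polynomial, and hence by one in $\mathcal V$. The linear map from $\mathcal V$ to these coefficients thus has rank $|A|\binom{2k-1}{k}$.

Put $\mu=3gNk$, and suppose that $Q\in\mathcal V$ vanishes to order $\mu$ on $B$. Each Hasse derivative of $Q$ of order less than $k$ vanishes to order greater than $2gNk$ on $B$. Its restriction to a heavy curve has degree less than $2qkg$ and has more than $2qkg$ zeros, counted with multiplicity. The restriction is therefore zero. So $Q$ vanishes to order $k$ on $A$.

Vanishing to order $\mu$ on $B$ imposes at most $|B|\binom{\mu+k-1}{k}$ linear conditions. Comparing codimensions gives
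$$|A|\le|B|\prod_{i=0}^{k-1}\frac{\mu+i}{k+i}\le|B|\,(\mu/k)^k.\qquad∎$$

Together these lemmas give a small family of maps that avoids every sparse set of outputs.

**Lemma 5.9.** There is a constant $c_2$ such that the following holds for integers $N\ge2$, $b\ge N^{c_2}$ and $b/N\le\ell\le b$. There are $N^{O(1)}$ explicit maps $T_y:\{0,1\}^b\to\{0,1\}^\ell$ such that, for every set $B$ of at most $2^{(1-\theta)\ell}$ outputs, all but at most $2^{5\ell}$ inputs $x$ satisfy
$$\Pr_y[T_y(x)\in B]<1/N.$$

*Proof.* We may assume $5\ell<b$, since otherwise the claim is empty. Pad $x$ with zeros and cut it into blocks $x_1,\dots,x_t$ of length $\ell$, where $t\le N$. Take the maps $\varphi_j$ from Lemma 5.7. For large $c_2$ their output length $\sigma$ is at least $4c_0\log b$, so Lemma 5.6 applies. Define the *rows* of $x$ to be the strings
$$\mathrm{Ext}\big(x_1\cdots x_{i-1}0\cdots0,\ \varphi_j(x_i)\big)\qquad\text{for all }i,j.$$
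Their number is $g=N^{O(1)}$.

*Claim.* If $|A|\le2^{(1-\theta/2)\ell}$, then at most $2^{5\ell}$ inputs have all their rows in $A$.

Let $X$ be the set of these inputs. Call a prefix $x_1\cdots x_{i-1}$ *branching* if it is followed by at least $2^{\ell/N}$ different blocks $x_i$ in members of $X$. By Lemma 5.7, more than $2^{(1-\theta)\sigma}$ seeds send a branching prefix into $A$. Since $\sigma\le\ell/4$, we have $|A|\le2^{\ell-2\theta\sigma}$. Lemma 5.6 shows that there are fewer than $2^{2\ell}$ branching prefixes for each $i$.

To specify a member of $X$, give its longest branching prefix, if there is one, and the block that follows it. Each remaining block has fewer than $2^{\ell/N}$ possibilities. Hence
$$|X|\le(1+N2^{2\ell}2^\ell)\,2^\ell\le2^{5\ell},$$
which proves the claim.

Let $q=N^{O(1)}$ be a power of two with $q^{\theta/4}\ge3gN$, and let $k=\lceil\ell/\log q\rceil$. Pad the rows with zeros and view them as points of $\mathbb F_q^k$. Let $\gamma_x$ be the curve of degree less than $g$ that passes through the rows of $x$ at $g$ fixed parameters. For $y\in\mathbb F_q$, let $T_y(x)$ be the first $\ell$ bits of $\gamma_x(y)$.

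At most $q|B|$ points of $\mathbb F_q^k$ have their first $\ell$ bits in $B$. Apply Lemma 5.8 to these points. The resulting set $A$ has size at most
$$q^{\theta k/4}\cdot q|B|\le q^2\,2^{(1-3\theta/4)\ell}\le2^{(1-\theta/2)\ell},$$
where the last step holds for large $c_2$. If $\Pr_y[T_y(x)\in B]\ge1/N$, then $\gamma_x$ is heavy, so all rows of $x$ lie in $A$. The claim bounds the number of such $x$. ∎

Lemma 5.9 leaves a slack of $\theta\ell$ bits. We now reduce the slack to about $b/N$ bits.

**Lemma 5.10.** There is an integer constant $K$ such that the following holds for integers $N\ge2$ and $K(b/N+\log(bN))\le\ell\le b/K$. Put $\lambda=1+b/N$. There are $N^{O(1)}$ explicit maps $E_y:\{0,1\}^b\to\{0,1\}^\ell$ such that, for every $S$ with $|S|\ge2^{K\ell}$,
$$\Pr_{x\in S,\ y}\Big[\,\big|\{x'\in S:E_y(x')=E_y(x)\}\big|>2^{\lambda-\ell}|S|\,\Big]\le\frac1N .$$

*Proof.* Take $K\ge\max\{17,2c_0\}$, and let $c_3\ge c_2$ be a large constant.

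Suppose first that $b<(4N)^{c_3}$. Use Theorem 4.1 with error $1/(2N)$, which needs $(bN)^{O(1)}=N^{O(1)}$ seeds. An output of probability greater than $2^{1-\ell}$ contributes at least half of its probability to the statistical distance. So these outputs have total probability at most $1/N$ on average.

Now suppose that $b\ge(4N)^{c_3}$, and put $\sigma=\lceil b/(4N)\rceil$. Apply Lemma 5.9 with $4N$ in place of $N$ to get maps $T_y$ of output length $3\ell$ and maps $T'_{y'}$ of output length $\sigma$. Take $\mathrm{Ext}$ from Lemma 5.6 with input length $3\ell$, and set
$$E_{y,y'}(x)=\mathrm{Ext}\big(T_y(x),\,T'_{y'}(x)\big).$$

Let $B$ be the set of outputs that have more than $2^{\lambda-\ell}|S|$ preimages in $S$ under at least one of these maps. For large $c_3$,
$$|B|\le N^{O(1)}2^{\ell-\lambda}\le2^{\ell-\sigma}.$$
For $u\in\{0,1\}^{3\ell}$, let $B_u=\{w:\mathrm{Ext}(u,w)\in B\}$. Let $B^*$ be the set of $u$ with $|B_u|>2^{(1-\theta)\sigma}$. Lemma 5.6 gives $|B^*|<2^{2\ell}\le2^{(1-\theta)3\ell}$.

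Apply Lemma 5.9 to $T$ and $B^*$, and also to $T'$ and each $B_u$ with $u\notin B^*$. The total number of exceptional inputs is at most
$$2^{15\ell}+2^{3\ell}2^{5\sigma}\le2^{15\ell+1}\le|S|/(2N).$$
For any other $x$, the value $u=T_y(x)$ lies in $B^*$ with probability less than $1/(4N)$. For each fixed $y$ with $u\notin B^*$, the value $T'_{y'}(x)$ lies in $B_u$ with probability less than $1/(4N)$. Altogether, $\Pr[E_{y,y'}(x)\in B]\le1/N$ for uniform $x\in S$. ∎

*Proof of Lemma 5.5.* Let $N=C'r^2$ for a large integer constant $C'$. Start with $w_0=b$ and put
$$\ell_i=\lfloor w_{i-1}/(K+1)\rfloor,\qquad w_i=w_{i-1}-\ell_i ,$$
for as long as $\ell_i\ge K(b/N+\log(bN))$. Let $t$ be the number of steps. Then
$$t=O(\log N),\qquad w_t=O(b/N+\log(bN)),\qquad w_i\ge K\ell_i .$$

For each $i\in[t]$, independently choose a map $E^{(i)}$ from the family of Lemma 5.10 with output length $\ell_i$. Define, in binary,
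$$z(x)=0.\,E^{(t)}(x)\,E^{(t-1)}(x)\cdots E^{(1)}(x).$$
The spreader consists of all $N^{O(t)}=r^{O(\log r)}$ outcomes. Put $\Lambda=2^{w_t+t\lambda+2}$. For large $C'$ we have $\Lambda\le2^{b/r}(br)^{O(1)}$ and $t/N\le1/r$.

Fix $S$ and let $k=\lfloor\log|S|\rfloor$. If $k\le w_t$, then $|S|\le\Lambda$ and there is nothing to prove. Otherwise choose $j$ with $w_j<k\le w_{j-1}$. The first $k-w_t$ digits of $z$ consist of $E^{(t)},\dots,E^{(j+1)}$ and the first $k-w_j$ bits of $E^{(j)}$.

We reveal the maps in the order $j,j+1,\dots,t$. At each step we delete some elements of $S$ and classify the others by those of the above digits revealed so far. We maintain that after step $i$ every class has size at most
$$2^{\,w_i+1+(i-j+1)\lambda}.\tag{1}$$

At step $j$ we have $|S|\ge2^{w_j}\ge2^{K\ell_j}$. Delete the elements in the oversized fibres of Lemma 5.10. Each value of the first $k-w_j$ bits then has at most $2^{\lambda-(k-w_j)}|S|\le2^{w_j+1+\lambda}$ preimages.

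At a step $i>j$, the current classes do not depend on $E^{(i)}$. A class smaller than $2^{w_i}$ already satisfies (1). Every other class has size at least $2^{K\ell_i}$, so we apply Lemma 5.10 to it and delete its oversized fibres. Its remaining fibres are smaller than the class by a factor of at least $2^{\ell_i-\lambda}$, which gives (1).

The expected number of deleted elements is at most $t|S|/N\le|S|/r$. The final classes have size at most $\Lambda/2$. They correspond to dyadic intervals of length $2^{-(k-w_t)}\ge1/|S|$, and an interval of length $1/|S|$ meets at most two of these. ∎

### 5.4 Finishing the Reduction

Spreaders also work for weighted sets.

**Lemma 5.11.** Let $z_1,\dots,z_D$ be a $(\Lambda,\varepsilon)$-spreader, and let $\omega\ge0$ be weights on its domain. There are weights $0\le\omega_y\le\omega$ with $\frac1D\sum_y|\omega_y|\ge(1-\varepsilon)|\omega|$ such that, for every $y$ and every interval $I$,
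$$\sum_{x:\,z_y(x)\in I}\omega_y(x)\le\Lambda\big(|I|\,|\omega|+\max\omega\big).$$

*Proof.* For $0\le\tau<\max\omega$, apply Definition 5.4 to $S^\tau=\{x:\omega(x)>\tau\}$. Set $\omega_y(x)=\int\mathbb 1[x\in S^\tau_y]\,d\tau$. The interval $I$ contains the images of at most $\Lambda(|I||S^\tau|+1)$ elements of $S^\tau_y$. Integrating over $\tau$ gives both bounds. ∎

**The Forests.** Put $\Delta=2^{\lceil(\log n)/r\rceil}$, so that $n^{1/r}\le\Delta\le2n^{1/r}$. Apply Lemma 5.3 with $h=\min\{n,\Delta^j\}$ for each $j\in[r]$.

**The Groups.** The *rank* of a node is $\lfloor\log_\Delta(\text{size of its subtree})\rfloor$. A *block* is a maximal connected set of nodes of equal rank. The nodes of a block that have no child in it have disjoint subtrees, so there are fewer than $\Delta$ of them. A block therefore has $O(\Delta\log^2n)$ nodes.

Split each block into *groups* according to $\lfloor\log_\Delta p(\nu)\rfloor$. Ranks never decrease towards the root, and both logarithms take $O(r)$ values. Hence every forest path meets at most $g_0=\Theta(r^2)$ groups.

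**The Paths.** A *packet* is a triple $x=(s,t,i)$ with $i\in[\kappa(s,t)]$. Encode the triples in $V\times V\times[m]$ with $b=O(\log n)$ bits. Apply Lemma 5.5 with $2g_0$ in place of $r$. This gives
$$D=r^{O(\log r)},\qquad\Lambda=n^{O(1/r)}\,\mathrm{polylog}\,n,\qquad\varepsilon=1/(2g_0).$$

In each forest where $\pi(s,t)$ is defined, packet $x$ gets one path for each $y\in[D]$. The path follows $\pi(s,t)$ through the ports that contain
$$\frac{y-1+z_y(x)}{D}.$$
Consecutive ports overlap, so they are joined by wires. We concatenate the walks of these wires and remove cycles. This gives $|P(s,t)|\le rD\kappa(s,t)$, and the construction takes polynomial time.

Now fix a routing $R$ of a nonzero demand $d$, and let $C=\mathrm{cong}(R,d)$. We use only the forest with the smallest $h\ge\mathrm{dil}(R,d)$, which has $h\le\Delta\,\mathrm{dil}(R,d)$. Give packet $x=(s,t,i)$ the weight $\omega^*(x)=d(s,t)/\kappa(s,t)$, and let $W=\max\omega^*$.

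**Lemma 5.12 (Weak Routing).** Let $0\le\omega\le\omega^*$. One can send at most $\omega(x)$ along the paths of each packet $x$, and at least $|\omega|/2$ in total, so that every port carries
$$O\big(\Lambda\,(\Delta^2C\log^2n+W/D)\big).$$

*Proof.* Consider a group $\Gamma$, and let $p$ be its smallest port count. Let $W_\Gamma$ be the total $\omega$-weight of the packets whose forest paths meet $\Gamma$. By Lemma 5.3(3),
$$W_\Gamma\le C\sum_{\nu\in\Gamma}p(\nu)=O(\Delta^2\log^2n)\,Cp.$$
Apply Lemma 5.11 to these packets, and call the resulting weights $\omega^\Gamma_y$.

Along path $y$ of packet $x$, send $\frac1D\min_\Gamma\omega_y^\Gamma(x)$, where the minimum is over the groups that $x$ meets. The weight not sent is at most
$$\sum_\Gamma\varepsilon W_\Gamma\le\varepsilon g_0|\omega|=|\omega|/2.$$

A port of a node in $\Gamma$ is an interval $I$ of length at most $1/p$. It meets at most $D/p+2$ of the intervals $I_y=[(y-1)/D,y/D)$. The largest packet weight in the group is at most $\min\{W,W_\Gamma\}$. So the load of the port is at most
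$$\frac1D\sum_{y:\,I\cap I_y\ne\emptyset}\Lambda\big(D\,|I\cap I_y|\,W_\Gamma+\min\{W,W_\Gamma\}\big)\le2\Lambda\Big(\frac{W_\Gamma}p+\frac WD\Big).\qquad∎$$

*Proof of Theorem 5.1.* Apply Lemma 5.12 to the unsent weights $\lceil\log m\rceil$ times. Every unit of demand uses at least one edge in $R$, so $|\omega^*|\le mC$. The weight left over is thus at most $C$, and we send it along arbitrary candidate paths from the same forest.

A wire carries no more than either of its ports. By Lemma 5.3(2), the congestion in $G$ is
$$O(\Lambda\Delta^2\log^{11}n)\,(C+W/D).$$
Each path consists of $O(\log^2n)$ wires, so it has $O(h\log^5n)$ hops. ∎

## 6 Fat Forests for Completion Time

This section proves Lemma 5.3. We compute a decreasing sequence of edge weights, partition the graph in the metric of each, and turn the resulting clusters into a fat forest.

Let $L=\lceil\log2m\rceil$. A vertex is *padded* in a partition of a metric if its closed ball of radius 2 lies inside one part.

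**Lemma 6.1.** There is an integer $H=O(\log^2n)$ with the following property. Given a metric on $V$ and positive vertex weights, one can efficiently find a partition into parts of diameter at most $H$. The vertices that are not padded carry at most a $1/(8L)$ fraction of the weight.

*Proof.* We grow balls. Take a remaining vertex $c$ of maximum weight, and let $B_j$ be the set of remaining vertices within distance $4j$ of $c$. No $B_j$ weighs more than $n$ times as much as $B_0$. So for some $j=O(L\log n)$, the set $B_{j+1}\setminus B_j$ weighs at most $1/(8L)$ times as much as $B_j$. Remove the remaining vertices within distance $4j+2$ of $c$ as one part, and repeat.

If $v$ is not padded, consider the first part that meets its ball. At that moment the whole ball remains, and $v\in B_{j+1}\setminus B_j$. The sets $B_j$ chosen for different parts are disjoint, which gives the bound. ∎

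For edge weights $x_i$, write $a_i(u)=\sum_{e\ni u}x_i(e)$ and $a_i(S)=\sum_{u\in S}a_i(u)$. Let $\mathrm{dist}_i$ be the shortest-path metric for the edge lengths $1/h+x_i(e)$.

**Lemma 6.2.** In deterministic polynomial time one can compute edge weights $x_0\ge x_1\ge\dots\ge x_L>0$ and vectors $F_{i,u}\in[0,1]^E$, for $i\in[L]$ and $u\in V$, such that:

1. $x_0\ge1$, and $|x_i|\le2m\,2^{-i}$ for all $i$. In particular $|x_L|\le1$.
2. $\sum_ua_{i-1}(u)F_{i,u}(e)=O(\log^5n)$ for all $i$ and $e$.
3. If $\mathrm{dist}_i(u,u')\le H$, one can compute a distribution over $u$–$u'$ walks with $O(h\log^3n)$ hops. Each walk uses an edge at most twice, and the expected use of $e$ is at most $16(F_{i,u}(e)+F_{i,u'}(e))$.

*Proof.* Put
$$k=\lceil\log n\rceil+1,\qquad\rho=H(k+1),\qquad\eta=\frac1{32\rho k},\qquad\tau=\frac1{L2^L}.$$

**The process.** We maintain variables $y_i(e)$ for $i\in[L]$, all initially equal to $\tau$. They define $x_i=y_i+\dots+y_L$ and $x_0=1+x_1$. Let
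$$w_i(u,v)=2^{-\lceil\mathrm{dist}_i(u,v)/H\rceil},\qquad Z_i(u)=\sum_vw_i(u,v)\in[1,n].$$
The variables only grow, so $w_i$ and $Z_i$ only shrink. An *epoch* of $(i,u)$ is a maximal period in which $\lfloor\log Z_i(u)\rfloor$ is constant. Each pair $(i,u)$ has at most $k$ epochs.

Let $b_i(u)$ be $\tau$ times the number of steps that $(i,u)$ has started in its current epoch. While some pair has $b_i(u)<a_{i-1}(u)$, it takes the following step.

> Send $\tau\,w_i(u,v)/Z_i(u)$ units of flow along a $\mathrm{dist}_i$-shortest path from $u$ to each $v$ with $\mathrm{dist}_i(u,v)\le\rho$. If edge $e$ receives flow $f(e)$, multiply $y_i(e)$ by $1+\eta f(e)$.

**The weights stay small.** Consider any moment of the process. In each epoch so far, $(i,u)$ has taken at most $a_{i-1}(u)/\tau+1\le2a_{i-1}(u)/\tau$ steps. Since $\sum_ua_{i-1}(u)=2|x_{i-1}|$, level $i$ has seen at most $4k|x_{i-1}|/\tau$ steps. Each step raises $|y_i|$ by at most $\eta\tau\rho$. Therefore
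$$|y_i|\le m\tau+|x_{i-1}|/8.$$

Let $M=\max_{0\le i\le L}2^i|x_i|$. Summing the last bound over the levels $i,\dots,L$ gives $2^i|x_i|\le m+M/2$ for $i\ge1$. Also $|x_0|=m+|x_1|\le m+M/2$. Hence $M\le2m$, which proves property 1.

It follows that the process stops after polynomially many steps. Each step multiplies variables by rationals with polynomially many bits, so the running time is polynomial.

**Congestion.** We have $1+\eta f\ge2^{\eta f}$ for $0\le\eta f\le1$, and $y_i(e)\le2m$ throughout. So the total flow ever sent through $e$ at level $i$ is at most $\eta^{-1}\log(2m/\tau)=O(\log^5n)$.

Take the flow sent by $(i,u)$ in its final epoch and divide it by $b_i(u)$. Let $F_{i,u}$ be the vector of its edge loads. At termination $b_i(u)\ge a_{i-1}(u)$, which proves property 2.

**Walks.** From now on, all quantities have their final values. During the final epoch of $(i,u)$, the distances were no larger, the values $w_i(u,v)$ were no smaller, and $Z_i(u)$ was at most twice as large. The flow defining $F_{i,u}$ therefore delivers at least $w_i(u,v)/(2Z_i(u))$ to each $v$ with $\mathrm{dist}_i(u,v)\le\rho$. Its paths have at most $h\rho$ hops.

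Suppose that $\mathrm{dist}_i(u,u')\le H$. Then $w_i(u,\cdot)$ and $w_i(u',\cdot)$ agree up to a factor of 2. Let $U=\{v:\mathrm{dist}_i(u,v)\le Hk\}$. Both flows deliver at least $w_i(u,v)/(8Z_i(u))$ to each $v\in U$. The vertices outside $U$ contribute at most $n2^{-k}\le1/2$ to $Z_i(u)$.

Choose $v\in U$ with probability proportional to $w_i(u,v)$. This probability is at most $2w_i(u,v)/Z_i(u)$. From each of the two flows, choose a path to $v$ with probability proportional to its flow value, and join the two paths at $v$. The resulting walk has property 3. ∎

*Proof of Lemma 5.3.*

**Clusters.** Start with all vertex weights equal to 1, and run $4\lceil\log n\rceil$ rounds. In each round, apply Lemma 6.1 to each metric $\mathrm{dist}_i$ to get partitions $Q_1,\dots,Q_L$. Call a vertex *safe* in this round if it is padded in all of them, and double the weights of the other vertices.

The total weight grows by a factor of at most $9/8$ per round. Since $(9/8)^4<2$, it ends below $2^{2\lceil\log n\rceil}$. So each vertex is safe in more than half of the rounds. Assign each pair at hop distance at most $h$ to a round in which both endpoints are safe.

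Fix a round. Its *level-$i$ clusters* are the parts of the common refinement of $Q_i,\dots,Q_L$, and its level-0 clusters are the single vertices. The *children* of a level-$i$ cluster are the level-$(i-1)$ clusters inside it.

We have $\mathrm{dist}_j\le\mathrm{dist}_i$ for $j\ge i\ge1$. So the level-$i$ cluster of a safe vertex contains its $\mathrm{dist}_i$-ball of radius 2. Since $|x_L|\le1$, the endpoints of an assigned pair share a level-$L$ cluster.

Suppose that a level-$i$ cluster $S$ contains exactly one endpoint of an assigned pair. We then say that $S$ *separates* the pair, and call $S$ *active*. We claim that
$$\text{every path of at most } h \text{ hops joining the pair has } x_i\text{-weight at least } 1 \text{ on edges touching } S.\tag{2}$$
For $i=0$ this holds because $x_0\ge1$. For $i\ge1$, follow the path from its endpoint in $S$ up to the first vertex outside the ball of radius 2. This segment has length more than 2, and the terms $1/h$ contribute at most 1.

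By (2), an active cluster has $a_i(S)\ge1$. For a demand as in property 3 of Lemma 5.3, summing (2) over its routing shows that
$$\text{the assigned pairs separated by } S \text{ have total demand at most } C\,a_i(S).\tag{3}$$

**The forest.** We build a forest for each round and take their disjoint union. Each active level-$i$ cluster $S$ gets a node $\mathrm{top}(S)$ with at most $2a_i(S)$ ports. At level 0, this node is a leaf with $2^{\lceil\log a_0(S)\rceil}$ ports.

Let $S$ be a level-$i$ cluster with at least one active child. Every active cluster above level 0 is of this kind. The tops of its active children have $T\le2a_{i-1}(S)$ ports in total, and we treat them as roots. For each $p=1,2,4,\dots$ below $T$, pair up the current roots that have $p$ ports. Give each pair, and the unpaired root if there is one, a new parent with $2p$ ports.

After stage $p$, every root has at least $2p$ ports, and their total is $T$ rounded up to a multiple of $2p$. So we end with a single root, whose port count $P$ is the least power of two that is at least $T$.

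If $S$ is active, put $p_S=\min\{P,2^{\lceil\log a_i(S)\rceil}\}$. Add a possibly empty chain of parents above the root, halving the port count each time until it equals $p_S$. Then add one more parent $\mathrm{top}(S)$ with $p_S$ ports.

The *gadget* of $S$ consists of the new nodes and the tops of its active children. It has depth $O(\log n)$ and $O(a_{i-1}(S)\log n)$ ports. The forest therefore has depth $O(\log^2n)$ and $\mathrm{poly}(n)$ ports, and each port has $O(1)$ wires. The leaves of an assigned pair are connected through the gadget of its lowest common cluster. Let $\pi(s,t)$ be the path between these leaves.

**Capacities.** We prove property 3 by induction from the leaves, where it follows from (3). A path through a node created by pairing also passes through one of its children. The node has at least as many ports as its children together, so the bound is inherited.

A path through the chain or through $\mathrm{top}(S)$ belongs to a pair separated by $S$, and it also passes through the root with $P$ ports. The demand on such paths is at most $C\min\{P,a_i(S)\}\le Cp_S$.

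**The embedding.** We first place the ports independently at random. For a level-$i$ cluster $S$, place each port of $\mathrm{top}(S)$ at $u\in S$ with probability proportional to $a_i(u)$. Place each port of the other new nodes of its gadget at $u\in S$ with probability proportional to $a_{i-1}(u)$. The ports of a leaf all lie at its vertex, which gives property 1.

All ports of the gadget of $S$ lie in $S$, which has $\mathrm{dist}_i$-diameter at most $H$. The expected number of them at $u$ is $O(a_{i-1}(u)\log n)$. Whenever a port at $u$ belongs to a level-$i$ gadget, charge it the vector $F_{i,u}$. A port belongs to at most two gadgets.

Sum over the $L$ levels and the $O(\log n)$ rounds. By Lemma 6.2(2), the expected charge on each edge is $O(\log^8n)$. Theorem 4.3 finds a placement whose charge is $O(\log^8n)$ on every edge.

Now give each wire the random walk from Lemma 6.2(3) for the level of its gadget. Each port has $O(1)$ wires, so the expected use of an edge is at most a constant times its charge. A second application of Theorem 4.3 fixes the walks and gives property 2. ∎

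## 7 Integral Routing and the Trade-off

*Proof of Theorem 2.3.* Let $\alpha=rD=r^{O(\log r)}$, with $D$ from Theorem 5.1.

For part 1, take $\kappa\equiv1$. An integral routing $R$ of a nonzero $\{0,1\}$-demand has congestion at least 1, so the additive term in Theorem 5.1 is at most $\mathrm{cong}(R,d)$. Apply Theorem 4.3 to the routing $R'$, choosing one of its paths for each pair. The congestion becomes $O(\mathrm{cong}(R',d)+\log n)$, and the dilation does not increase.

For part 2, take $\kappa(s,t)=\lceil\mathrm{cut}_G(s,t)/\alpha\rceil$. Then $|P(s,t)|\le\alpha+\mathrm{cut}_G(s,t)$. Every routing satisfies $d(s,t)\le\mathrm{cut}_G(s,t)\,\mathrm{cong}(R,d)$. So the additive term is at most $r\,\mathrm{cong}(R,d)$, and $r\le\log n$. ∎

*Proof of Corollaries 2.4 and 2.5.* For Corollary 2.4, let $r$ be a large constant multiple of $1/\varepsilon$, capped at $\lfloor\log n\rfloor$.

For Corollary 2.5, let $r=\min\{\lfloor2^{c\sqrt{\log\alpha}}\rfloor,\lfloor\log n\rfloor\}$ for a small constant $c$. If $r\ge2$, the sparsity in Theorem 2.3 is at most $\alpha$. Otherwise $\alpha$ is bounded by a constant and the claimed ratio is $n^{O(1)}$. One shortest path per pair achieves this ratio, since its congestion is at most $|d|\le m\,\mathrm{cong}(R,d)$. ∎

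## 8 Limitations

Our trade-off is weaker than the randomized one. For $r=o(\log n/\log\log n)$, congestion ratio $n^{O(1/r)}$ requires $\Omega(r)$ paths per pair in the worst case, and sampling achieves it with $O(r)$ [ZHR23]. We use $r^{O(\log r)}$ paths, with large hidden constants. In particular, we do not obtain polylogarithmic sparsity and a polylogarithmic ratio at the same time.

Any deterministic algorithm for this problem has to construct unbalanced graphs with weak expansion. This can be seen on the lower-bound graph of [ZHR23].

**Proposition 8.1.** Take two stars with $N$ leaves each, and join their centres by $k\le N$ paths of length two. An $\alpha$-sparse, integrally $\beta$-competitive path system on this graph yields a bipartite graph with $N$ left vertices, $k$ right vertices and left degree at most $\alpha$. In it, every left set $X$ with $|X|\le k$ has at least $|X|/\beta$ neighbours.

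*Proof.* Pair the $i$-th leaves of the two stars. Join $i$ to the middle vertices used by the candidate paths of this pair. The pairs in $X$ have an integral routing of congestion 1. On the path system they can therefore be routed with at most $\beta$ of them through each middle vertex. ∎

It remains open whether $\mathrm{poly}(r)$ paths per pair can be found deterministically. By Section 5.4, it would suffice to improve the bound in Lemma 5.5 to $D=r^{O(1)}$, a question that no longer involves the graph.

## References

- [BCDT19] A. Ben-Aroya, G. Cohen, D. Doron, A. Ta-Shma. Two-source condensers with low error and small entropy gap via entropy-resilient functions. RANDOM 2019.
- [BKSSW05] B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, A. Wigderson. Simulating independence: new constructions of condensers, Ramsey graphs, dispersers, and extractors. STOC 2005.
- [BKT04] J. Bourgain, N. Katz, T. Tao. A sum-product estimate in finite fields, and applications. GAFA, 2004.
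- [DKSS13] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. SIAM J. Comput., 2013.
- [DW11] Z. Dvir, A. Wigderson. Kakeya sets, new mergers, and old extractors. SIAM J. Comput., 2011.
- [Fil21] A. Filtser. Hop-constrained metric embeddings and their applications. FOCS 2021.
- [FZ26] A. Filtser, G. Zuzic. Trees with benefits: stochastic hop-constrained Ramsey-type embeddings with logarithmic expected distortion. arXiv:2612.11460.
- [GHZ21] M. Ghaffari, B. Haeupler, G. Zuzic. Hop-constrained oblivious routing. STOC 2021.
- [GK07] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.
- [GLZ24] J. Goodman, X. Li, D. Zuckerman. Improved condensers for Chor–Goldreich sources. FOCS 2024.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.
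- [HHZ21] B. Haeupler, D. E. Hershkowitz, G. Zuzic. Tree embeddings for hop-constrained network design. STOC 2021.
- [HKL07] M. Hajiaghayi, R. Kleinberg, T. Leighton. Semi-oblivious routing: lower bounds. SODA 2007.
- [HPRSZ24] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, G. Zuzic. Polylog-competitive deterministic local routing and scheduling. STOC 2024. arXiv:2403.07410.
- [HRG22] B. Haeupler, H. Räcke, M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC 2022.
- [KKT91] C. Kaklamanis, D. Krizanc, T. Tsantilas. Tight bounds for oblivious routing in the hypercube. Math. Systems Theory, 1991.
- [KYY+18] P. Kumar, Y. Yuan, C. Yu, N. Foster, R. Kleinberg, P. Lapukhov, C. L. Lim, R. Soulé. Semi-oblivious traffic engineering: the road not taken. NSDI 2018.
- [Lei85] C. Leiserson. Fat-trees: universal networks for hardware-efficient supercomputing. IEEE Trans. Computers, 1985.
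- [LMR94] T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.
- [LRW25] J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. SODA 2025.
- [MRS11] D. Musatov, A. Romashchenko, A. Shen. Variations on Muchnik's conditional complexity theorem. Theory Comput. Syst., 2011.
- [NT99] N. Nisan, A. Ta-Shma. Extracting randomness: a survey and new constructions. JCSS, 1999.
- [Räc02] H. Räcke. Minimizing congestion in general networks. FOCS 2002.
- [Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
- [Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. JCSS, 1988.
- [Raz05] R. Raz. Extractors with weak random seeds. STOC 2005.
- [RS19] H. Räcke, S. Schmid. Compact oblivious routing. ESA 2019.
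- [SdZ17] S. Stevens, F. de Zeeuw. An improved point-line incidence bound over arbitrary fields. Bull. London Math. Soc., 2017.
- [VB81] L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC 1981.
- [Vin11] L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. European J. Combin., 2011.
- [WZ99] A. Wigderson, D. Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. Combinatorica, 1999.
- [ZHR23] G. Zuzic ⓡ B. Haeupler ⓡ A. Roeyskoe. Sparse semi-oblivious routing: few random paths suffice. PODC 2023. arXiv:2301.06647.
- [Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing, 2007.
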